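# Variational discretization of distributed parabolic bang-bang controls on convex polytopes and arbitrary time grids

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a box-constrained tracking problem for the heat equation without control cost on a convex polygon or polyhedron. It is discretized as by von Daniels and Hinze, with a Tikhonov parameter $\alpha$, a Petrov–Galerkin scheme with largest time step $k$, and linear finite elements on a quasi-uniform mesh of size $h$. For sufficiently regular and compatible data, and under the usual measure condition with exponent $\kappa$, we bound the $L^1$ error of distributed controls by $C(\alpha+h^2|\log h|^2+k^2|\log k|)^\kappa$ for small $h$ and $k$. The time grid is arbitrary, $\alpha=0$ is allowed, and the angles of the domain affect only the constant. For controls depending on time only, the same proof gives the bound without logarithms and removes a negative power of $\alpha$ from the estimate of von Daniels and Hinze. The main tool is a relative pointwise estimate for the Ritz projection.

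## 1 Introduction

The subject of this paper is the approximation of the problem
$$\min_{u\in U_{ad}}J_0(u)\quad\text{with}\quad J_0(u):=\tfrac12\|y(u)-y_d\|^2_{L^2(I\times\Omega)}.\tag{$\mathbb P_0$}$$
The state $y(u)$ solves the heat equation with source $Bu$ on a convex polytope $\Omega$, and $U_{ad}$ is defined by pointwise bounds. A control is either *distributed* in space and time, or *located*, that is, a function of time multiplying a fixed profile.

Let $\bar p$ be the optimal adjoint state. The solution $\bar u$ equals one of the bounds wherever $B^*\bar p\ne0$, and it is called *bang-bang* if this happens almost everywhere. Convergence rates are usually derived from the measure condition
$$\operatorname{meas}\{|B^*\bar p|\le\epsilon\}\le C\epsilon^\kappa\qquad\forall\,\epsilon>0.\tag{1}$$
See [WW11], [Dan18] for regularization errors and [DeH12] for the discretization of elliptic problems. Semilinear parabolic problems with controls depending on time only are treated in [CMR19]. For time-optimal problems, including distributed controls, [BPV19] proves the rate $(k+h^2)^\kappa$ up to logarithms.

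Von Daniels and Hinze [DaH20] pass to the regularized problem
$$\min_{u\in U_{ad}}J_0(u)+\tfrac\alpha2\|u\|_U^2\tag{$\mathbb P_\alpha$}$$
and apply variational discretization [Hin05] with the Crank–Nicolson type scheme of [DHV15]. Their main result [DaH20, Theorem 35] concerns located controls and quasi-uniform time grids. Under (1), and a second measure condition if $\kappa<1$, it states for small $\alpha>0$ that
$$\|\bar u-\bar u_{kh}\|_U^2+\|\bar u-\bar u_{kh}\|_{L^1}\le C\big(\alpha+h^2+k^2\max(1,C_{ab},\alpha^{\kappa/2-1})\big)^\kappa .\tag{2}$$
Here $C_{ab}$ measures the derivatives of the control bounds. For $\kappa=1$, the best choice of $\alpha$ gives the order $4/3$ in $k$.

Our aim is to remove the negative power of $\alpha$ and, above all, to cover distributed controls. Put $\ell_\epsilon:=1+|\log\epsilon|$ and
$$\delta:=\begin{cases}\alpha+h^2\ell_h^2+k^2\ell_k&\text{for distributed controls,}\\ \alpha+h^2+k^2&\text{for located controls.}\end{cases}\tag{3}$$
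Under (1) and the conditions on the data in Assumption 1, Theorem 13 gives
$$\|\bar u-\bar u_{kh}\|_U^2+\|\bar u-\bar u_{kh}\|_{L^1}\le C\delta^\kappa\tag{4}$$
for all $\alpha\in[0,1]$, all time grids, and quasi-uniform space grids. No second measure condition is needed, and the control bounds need only be bounded and measurable. For located controls, Assumption 1 follows from the hypotheses of [DaH20]. For distributed controls it asks for $L^\infty$ bounds on some derivatives of the data, which those hypotheses do not imply. We do not claim that the logarithms, or the exponent for $\kappa<1$, are optimal.

We know of no earlier estimate beyond first order in $k$ for distributed bang-bang controls. There are two obstacles.

First, the control is discontinuous, and the scheme hardly damps high frequencies. We therefore estimate the state and adjoint solvers together, using an explicit formula for the Green's function of their composition.

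Second, the argument of [DeH12] and [DaH20] needs the adjoint error in the maximum norm. At a corner of angle $\omega>\pi/2$ this error is in general no smaller than $h^{\pi/\omega}$. We show that, outside a very small set, the error of the Ritz projection is large only where the function itself is larger still, so that the sign is preserved. Related observations are that a singular term of fixed sign activates the constraints in Dirichlet control [AMPR18], and that boundary Harnack inequalities tolerate a bounded right-hand side in sufficiently wide cones [AS19].

Section 2 describes the continuous problem and analyses corner and edge singularities. Section 3 introduces the discretization, estimates the errors in time and in space, and proves (4). Section 4 gives an example on an arbitrary convex polytope.

## 2 The continuous optimal control problem

### 2.1 Problem setting and basic properties

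Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded open convex polytope, $I=(0,T)$ and $Q=I\times\Omega$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, add the index $I$ for $L^2(Q)$, and denote supremum norms by $\|\cdot\|_\infty$. The two types of control are as follows.

1. (Distributed controls) $\Omega_U=Q$, $B=\mathrm{Id}$, and $X:=L^\infty(\Omega)$. Here $L^\infty(I,X)$ means $L^\infty(Q)$.
2. (Located controls) $\Omega_U=I$, $(Bu)(t)=u(t)g_1$ with $0\ne g_1\in L^2(\Omega)$, and $X:=L^2(\Omega)$.

In both cases $B:L^\infty(\Omega_U)\to L^\infty(I,X)$ and $B^*:L^\infty(I,X)\to L^\infty(\Omega_U)$ are bounded. Given $a\le b$ in $L^\infty(\Omega_U)$, we set $U=L^2(\Omega_U)$ and $U_{ad}=\{u\in U:a\le u\le b\}$. The state $y=y(u)$ and the adjoint state $p=p(u)$ solve, with homogeneous Dirichlet conditions,
$$\partial_ty-\Delta y=Bu,\quad y(0)=y_0,\qquad-\partial_tp-\Delta p=y-y_d,\quad p(T)=0 .$$
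Problem $(\mathbb P_0)$ has a unique solution $\bar u$. With $\bar y=y(\bar u)$ and $\bar p=p(\bar u)$, it is characterized by
$$B^*\bar p\,(u-\bar u)\ge0\quad\text{a.e. in }\Omega_U\qquad\forall\,u\in U_{ad},\tag{5}$$
see [DaH20, Section 2.1]. The following assumption is in force throughout.

**Assumption 1.** We have $y_d\in H^1(I,L^2(\Omega))$ and $y_0,y_d(T)\in H^1_0(\Omega)$ with $\Delta y_0,\Delta y_d(T)\in X$. For distributed controls, $\partial_ty_d\in L^\infty(Q)$. For located controls, $y_d\in H^2(I,L^2(\Omega))$.

Constants $C$ may depend on $\Omega$, $T$, the data, and the regularity constants of the space grids. They do not depend on $\alpha$, $h$, the time grid, or a point $x\in\Omega$. The sign $\approx$ denotes two-sided bounds with such constants.

By convexity, $\|v\|_\infty+\|v\|_{H^2(\Omega)}\le C\|\Delta v\|$ for $v\in H^1_0(\Omega)$ with $\Delta v\in L^2(\Omega)$. A cutoff and Caccioppoli's inequality give, for concentric balls $\mathcal B_r\subset\mathcal B_{2r}$,
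$$\|D^2v\|_{L^2(\Omega\cap\mathcal B_r)}\le C\big(\|\Delta v\|_{L^2(\Omega\cap\mathcal B_{2r})}+r^{-2}\|v\|_{L^2(\Omega\cap\mathcal B_{2r})}\big).\tag{6}$$

**Lemma 2** (Regularity). *The states $y(u)$, $u\in U_{ad}$, are bounded in $L^2(I,H^2(\Omega))\cap H^1(I,L^2(\Omega))$. Moreover, $\bar p\in H^1(I,H^2(\Omega)\cap H_0^1(\Omega))$ and $\Delta\bar p,\partial_t\bar p\in L^\infty(I,X)$.*

*Proof.* The first claim is standard parabolic regularity. It also applies to $\partial_t\bar p$, which solves the backward heat equation with source $\partial_t(\bar y-y_d)\in L^2(Q)$ and final value $(y_d-\bar y)(T)\in H^1_0(\Omega)$.

Put $\mathcal K(t,s)=\frac12(e^{|t-s|\Delta}-e^{(2T-t-s)\Delta})$. Expansion in eigenfunctions gives
$$-\Delta\bar p(t)=\int_I\mathcal K(t,s)B\bar u(s)\,ds+\mathcal K(t,0)y_0-y_d(t)+e^{(T-t)\Delta}y_d(T)-\int_t^Te^{(s-t)\Delta}\partial_sy_d(s)\,ds.$$
The heat semigroup is contractive on $X$, so $\Delta\bar p$ and $\bar y$ belong to $L^\infty(I,X)$. By the adjoint equation, so does $\partial_t\bar p$. ∎

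### 2.2 Bang-bang controls

As in [BPV19], we allow a general distribution function in place of the power in (1). Let
$$\nu(\epsilon):=\operatorname{meas}\big(\{a<b\}\cap\{|B^*\bar p|\le\epsilon\}\big).$$
A control acting only on a subset of $Q$ is included by setting $a=b=0$ elsewhere.

**Remark 3.** Condition (1) implies $\nu(\epsilon)\le C\epsilon^\kappa$. It also forces $\kappa\le1$, because $|B^*\bar p|\le C(T-t)$ by Lemma 2.

### 2.3 Corner and edge singularities

Write $\Omega=\{l_1>0,\dots,l_n>0\}$ with one affine function $l_j$ for each facet, normalized by $|\nabla l_j|=1$. For $x\in\Omega$, let $s_1(x)\le\dots\le s_n(x)$ be the values $l_j(x)$ in increasing order. Then
$$\operatorname{meas}\{x\in\Omega:s_1(x)s_2(x)\le\epsilon\}\le C\epsilon\,\ell_\epsilon.\tag{7}$$
Indeed, this set is covered by the sets $\Omega\cap\{l_il_j\le\epsilon\}$, $i\ne j$. For each pair, either $l_i,l_j$ are two affine coordinates or $l_i+l_j$ is a positive constant.

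Fix $x\in\Omega$ and number the facets so that $l_j(x)=s_j$. We write
$$\Omega_\rho:=\Omega\cap\mathcal B_\rho(x),\qquad[w]_\rho:=\sup_{\Omega_\rho}|w|.$$
Let $\mathcal H_\rho$ be the space of bounded harmonic functions on $\Omega_\rho$ that vanish continuously on $\partial\Omega\cap\mathcal B_\rho(x)$.

If some of the $l_i$ have no common zero, the maximum of their moduli has a positive lower bound on $\mathbb R^d$. If they have one, this maximum controls the distance to their common zero set. Hence there are $R_0\in(0,1]$ and $C_0\ge1$, depending only on $\Omega$, such that for $s_j<R_0$ the set
$$K_j:=\{l_1>0,\dots,l_j>0\}$$
is a cone with an apex $z_j$ satisfying $|x-z_j|\le C_0s_j$.

Let $J$ be the number of indices with $s_j<R_0$. Until the end of Lemma 5 we assume $J\ge2$ and replace $s_{J+1}$ by $R_0$. Then
$$\Omega_\rho=K_j\cap\mathcal B_\rho(x)\qquad\text{for }\rho\le s_{j+1},\ 1\le j\le J.$$
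Up to translation, only finitely many cones occur.

Separation of variables in $K_j$ yields harmonic functions $|\xi-z_j|^\mu\phi$ with $\mu>0$, where $\phi$ is a Dirichlet eigenfunction of the spherical cross-section with eigenvalue $\mu(\mu+d-2)$. Let $\mu_j$ be the lowest exponent and $\Psi_j>0$ the corresponding function, with $\max\phi=1$.

The cross-sections decrease with $j$. The first is a hemisphere, whose lowest exponent $1$ is simple and whose next exponent is $2$. Domain monotonicity of eigenvalues therefore shows that
$$1=\mu_1\le\dots\le\mu_J,\qquad\text{and all other exponents of each $K_j$ are at least }2.\tag{8}$$

We use the boundary Harnack principle and the Carleson estimate for Lipschitz domains [JK82, Section 4]. Combined with Harnack chains, they take the following form.

**Lemma 4.** *Let $K\neq\mathbb R^d$ be an open convex cone, $x\in K$ and $\rho>0$. Let $w_1,w_2$ be positive and harmonic in $K\cap\mathcal B_\rho(x)$ and vanish continuously on $\partial K\cap\mathcal B_\rho(x)$. Then, with $C=C(K)$,*
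$$\sup_{K\cap\mathcal B_{\rho/2}(x)}\frac{w_1}{w_2}\le C\inf_{K\cap\mathcal B_{\rho/2}(x)}\frac{w_1}{w_2},\qquad\sup_{K\cap\mathcal B_{\rho/2}(x)}w_1\le C\sup_{K\cap\mathcal B_{\rho/4}(x)}w_1 .$$

We call the second inequality *doubling*. It applies to $\Psi_j$ for every radius. Put $\varphi:=\Psi_J$, which is a positive element of $\mathcal H_{R_0}$, and $\mu(s):=\mu_j$ for $s_j\le s<s_{j+1}$.

**Lemma 5.** *Let $s_1\le\rho\le R\le R_0$ and $w\in\mathcal H_R$. Then*

1. $|w(x)|\,[\varphi]_R\le C\varphi(x)[w]_R$,
2. $[\varphi]_\rho\approx\varphi(x)\exp\int_{s_1}^\rho\mu(s)\,\frac{ds}s$,
3. $[w]_\rho\le C(\rho/R)^2[w]_R$ *if* $w(x)=0$.

*Proof.* 1. Let $R\le s_{j+1}$, and let $W$ be the harmonic measure of $\partial\Omega_R\cap\partial\mathcal B_R(x)$ in $\Omega_R$. Then $0<W\le1$ and $|w|\le[w]_RW$. Lemma 4 gives $W(x)/\Psi_j(x)\le C/[\Psi_j]_{R/2}\le C/[\Psi_j]_R$. Thus
$$|w(x)|\,[\Psi_j]_R\le C\,\Psi_j(x)[w]_R\qquad\text{for }R\le s_{j+1},\ w\in\mathcal H_R.\tag{9}$$
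The claim is the case $j=J$.

2. Let $s_j\le\rho\le s_{j+1}$. Since $|x-z_j|\le C_0\rho$, homogeneity and doubling give $[\Psi_j]_{\rho/2}\approx\rho^{\mu_j}$. By Lemma 4, $\varphi/\Psi_j$ is comparable to a constant on $\Omega_{s_{j+1}/2}$. With doubling for $\varphi$, we obtain $[\varphi]_\rho\approx(\rho/s_j)^{\mu_j}[\varphi]_{s_j}$. Multiply at most $n$ such relations, and note that $[\varphi]_{s_1}\approx[\varphi]_{s_1/2}\approx\varphi(x)$ by Harnack's inequality.

3. By the same multiplication, it suffices to treat $s_j\le\rho\le R\le s_{j+1}$. We may assume $R\ge4(C_0+1)\rho$, since otherwise the claim is trivial.

Expand $w$ by separation of variables in $K_j\cap\mathcal B_{R/2}(z_j)$, and split off the first term, $w=c\Psi_j+\tilde w$. By (8) and orthogonality, the quadratic mean of $\tilde w$ over $K_j\cap\partial\mathcal B_r(z_j)$ is at most $C(r/R)^2[w]_R$ for $r\le R/2$. The extension of $|\tilde w|$ by zero is subharmonic, and $\mathcal B_\rho(x)\subset\mathcal B_{(C_0+1)\rho}(z_j)$. The mean value inequality gives
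$$[\tilde w]_\rho\le C(\rho/R)^2[w]_R .$$
Finally, $w(x)=0$ means $|c|\Psi_j(x)=|\tilde w(x)|$. Applying (9) to $\tilde w$ with radius $\rho$, we get $|c|\,[\Psi_j]_\rho\le C[\tilde w]_\rho$. ∎

The next lemma shows that averages of second derivatives around $x$ can exceed logarithmic size only if the value at $x$ is correspondingly large. For $0<h<1$ let
$$\mathcal M_hv(x):=\sup_{\rho\ge h}\rho^{-d/2}\|D^2v\|_{L^2(\Omega_\rho)}.$$

**Lemma 6.** *Let $v\in H^1_0(\Omega)$ with $\Delta v\in L^\infty(\Omega)$. For every $x\in\Omega$ with $s_2(x)\ge h$,*
$$\mathcal M_hv(x)\le C\Lambda,\qquad\Lambda:=\ell_h\|\Delta v\|_\infty+\frac{|v(x)|}{s_1(x)s_2(x)}.$$

*Proof.* Normalize $\|\Delta v\|_\infty=1$. We first show
$$[v]_\rho\le C\rho^2\Lambda\qquad\text{for }\rho\ge s_2.\tag{10}$$
This is clear for $\rho\ge R_0/2$. We may therefore assume $s_2<R_0/2$, so that $J\ge2$. Let $\rho_i=2^is_2$, and let $i_*$ be the largest index with $\rho_{i_*}\le R_0$. Then $i_*+1\le C\ell_h$, and it suffices to consider $\rho=\rho_m$ with $0\le m\le i_*$.

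*Decomposition of the source.* Partition $\Omega$ into
$$E_{-1}=\Omega_{\rho_0},\qquad E_i=\Omega_{\rho_{i+1}}\setminus\Omega_{\rho_i}\quad(0\le i<i_*),\qquad E_{i_*}=\Omega\setminus\Omega_{\rho_{i_*}}.$$
Write $v=\sum_iv_i$ with $v_i\in H^1_0(\Omega)$ and $\Delta v_i=1_{E_i}\Delta v$. Then $v_i\in\mathcal H_{\rho_i}$ for $i\ge0$.

The Green's function of $\Omega$ is bounded by that of the half-space $K_1$, hence by $C\min(l_1(\xi),l_1(\xi'))|\xi-\xi'|^{1-d}$. Since $E_i\subset\mathcal B_{C\rho_i}(x)$ and $l_1\le C\rho_i$ on $E_i$, integration gives
$$\|v_i\|_\infty\le C\rho_i^2\quad(i\ge-1),\qquad|v_{-1}(x)|\le Cs_1s_2.$$

For $i\ge0$ put $q_i=v_i(x)/\varphi(x)$ and $\Gamma_i=\rho_i^{-2}[\varphi]_{\rho_i}$. Lemma 5.1 gives $|q_i|\Gamma_i\le C$. Hence $[v_i-q_i\varphi]_{\rho_i}\le C\rho_i^2$, and Lemma 5.3 yields $[v_i-q_i\varphi]_{\rho_m}\le C\rho_m^2$ for $i\ge m$. The terms with $i<m$ sum to at most $C\rho_m^2$. Therefore
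$$\rho_m^{-2}[v]_{\rho_m}\le C\ell_h+\Gamma_m\Big|\sum_{i\ge m}q_i\Big|.$$

*The remaining sum.* By Lemma 5.2 and (8), $\log\Gamma_i$ differs by a bounded amount from a convex function of $i$. So $\Gamma_m\le C\Gamma_i$ holds either for all $i\ge m$ or for all $0\le i\le m$. In the first case the last term is at most $C\sum_{i\ge m}\Gamma_i|q_i|\le C\ell_h$. In the second case we write
$$\sum_{i\ge m}q_i=\frac{v(x)-v_{-1}(x)}{\varphi(x)}-\sum_{0\le i<m}q_i .$$
Since $\mu_1=1$, Lemma 5.2 gives $\Gamma_m\le C\Gamma_0\le C\varphi(x)/(s_1s_2)$. Consequently
$$\Gamma_m\Big|\sum_{i\ge m}q_i\Big|\le C\frac{|v(x)|+|v_{-1}(x)|}{s_1s_2}+C\sum_{0\le i<m}\Gamma_i|q_i|\le C\Lambda.$$
This proves (10).

*Second derivatives.* For $\rho\ge s_2/2$, the required bound follows from (6) and (10). Let $h\le\rho<s_2/2$. Odd reflection across $\{l_1=0\}$ extends $v$ to $\mathcal B_{s_2}(x)$ with $|\Delta v|\le1$ and $|v|\le Cs_2^2\Lambda$.

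On the unit ball, split $s_2^{-2}v(x+s_2\,\cdot)$ into a Newtonian potential and a harmonic function. The potential is bounded, and by the Calderón–Zygmund inequality its Hessian has $L^q$ norm at most $Cq$ for $2\le q<\infty$. The Hessian of the harmonic part is at most $C\Lambda$ on the ball of radius $1/2$. Hölder's inequality gives
$$\rho^{-d/2}\|D^2v\|_{L^2(\Omega_\rho)}\le C\Lambda+Cq\,(s_2/\rho)^{d/q}.$$
The choice $q=2\ell_h$ finishes the proof. ∎

## 3 The discretized problem

### 3.1 Discretization of the optimal control problem

Let $0=t_0<\dots<t_M=T$ be any partition, with $I_m=[t_{m-1},t_m)$, $k_m=t_m-t_{m-1}$ and $k=\max_mk_m<1$. Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions on a conforming, shape regular, quasi-uniform simplicial mesh with largest diameter $h<1$.

The space $P_{kh}$ consists of the continuous functions $[0,T]\to V_h$ that are affine on each $I_m$. The space $Y_{kh}$ consists of the functions $[0,T]\to V_h$ that are constant on each $I_m$, with a separate value at $T$. With
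$$A(y,v):=-(y,\partial_tv)_I+(\nabla y,\nabla v)_I+(y(T),v(T)),$$
the discrete state $y_{kh}(u)\in Y_{kh}$ and adjoint state $p_{kh}(u)\in P_{kh}$ are defined by
$$\begin{aligned}A(y_{kh}(u),v)&=(Bu,v)_I+(y_0,v(0))&&\forall\,v\in P_{kh},\\A(\tilde y,p_{kh}(u))&=(y_{kh}(u)-y_d,\tilde y)_I&&\forall\,\tilde y\in Y_{kh}.\end{aligned}\tag{11}$$
The discrete problem of [DaH20] is
$$\min_{u\in U_{ad}}\tfrac12\|y_{kh}(u)-y_d\|_I^2+\tfrac\alpha2\|u\|_U^2.\tag{$\mathbb P_{kh}$}$$
It has a solution for every $\alpha\ge0$, possibly not unique if $\alpha=0$. Every solution $\bar u_{kh}$ satisfies, with $\bar p_{kh}=p_{kh}(\bar u_{kh})$,
$$(\alpha\bar u_{kh}+B^*\bar p_{kh})(u-\bar u_{kh})\ge0\quad\text{a.e. in }\Omega_U\qquad\forall\,u\in U_{ad}.\tag{12}$$

Let $P_h$, $R_h$ and $\mathcal I_h$ be the $L^2$ projection, the Ritz projection and the nodal interpolation onto $V_h$. Define $A_h:V_h\to V_h$ by $(A_hv_h,\chi)=(\nabla v_h,\nabla\chi)$ for all $\chi\in V_h$, so that $A_hR_h=-P_h\Delta$. We use the standard estimates
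$$\|v-P_hv\|+\|v-R_hv\|\le Ch^2\|\Delta v\|,\qquad\|P_hf\|_\infty\le C\|f\|_\infty,\qquad\|v_h\|_\infty\le C\|A_hv_h\|\tag{13}$$
for $v\in H^2(\Omega)\cap H^1_0(\Omega)$, $f\in L^\infty(\Omega)$ and $v_h\in V_h$; see [Tho06], [DDW75]. For the last one, write $v_h=R_hv$ with $-\Delta v=A_hv_h$ and apply an inverse inequality to $R_hv-\mathcal I_hv$.

We also need three published results.

**Lemma 7.**

1. [Li19] *For $t>0$ and $v_h\in V_h$, $\ \|e^{-tA_h}v_h\|_\infty+t\|A_he^{-tA_h}v_h\|_\infty\le C\|v_h\|_\infty$.*
2. [DRS24, Theorem 3.1] *For $v\in H^1_0(\Omega)$, $\ |\nabla R_hv|\le C\,\mathrm{HL}(\nabla v)$ a.e. in $\Omega$. Here $\mathrm{HL}$ is the Hardy–Littlewood maximal operator, applied after extension by zero.*
3. [GW82], [Fro93] *The Green's function of $\Omega$ satisfies $|\nabla_\xi G(\xi,\xi')|\le C|\xi-\xi'|^{1-d}$.*

By the first statement and the resolvent characterization of bounded analytic semigroups, there is $\theta\in(0,\pi/2)$, independent of $h$, such that
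$$\|(\lambda-A_h)^{-1}v_h\|_\infty\le\frac C{1+|\lambda|}\|v_h\|_\infty\qquad\text{for }|\arg\lambda|=\theta.\tag{14}$$
For $|\lambda|\le1$ we have used (13) together with the spectral bound $\|A_h(\lambda-A_h)^{-1}v_h\|\le C\|v_h\|$.

As intermediate objects we use the solutions $y_h=y_h(u)$ and $p_h=p_h(u)$ of
$$y_h'+A_hy_h=P_hBu,\quad y_h(0)=P_hy_0,\qquad-p_h'+A_hp_h=y_h-P_hy_d,\quad p_h(T)=0.\tag{15}$$

### 3.2 Error estimates for the time discretization

We begin with a single mode. Let $\operatorname{Re}\lambda>0$, $g\in\mathbb C$, $f\in L^\infty(I)$ and $z\in W^{1,\infty}(I)$. Write $\langle v,w\rangle=\int_Ivw\,dt$, without conjugation. Let $\Pi$ take the mean value on each $I_m$, and put
$$Lv=-v'+\lambda v,\qquad L_k=\Pi L.$$
Let $W_k$ be the space of continuous piecewise affine functions vanishing at $T$. The scalar version of (15) is
$$y'+\lambda y=f,\quad y(0)=g,\qquad Lp=y-z,\quad p(T)=0.$$
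The scalar version of (11) determines a piecewise constant $y_k$ and $p_k\in W_k$ by
$$\langle y_k,L_kv\rangle=\langle f,v\rangle+gv(0)\quad\forall\,v\in W_k,\qquad L_kp_k=y_k-\Pi z.$$

**Lemma 8.** *If $|\arg\lambda|\le\theta$, then on every time grid*
$$\|p-p_k\|_\infty\le C\min(k^2,|\lambda|^{-1})\,D,\qquad D:=\|f\|_\infty+|\lambda g|+\|z'\|_\infty+|\lambda z(T)|.\tag{16}$$
*If $\lambda>0$, $f=0$ and $z$ is constant, then also*
$$\lambda\|p-p_k\|_\infty\le C(|g|+|z|).\tag{17}$$

*Proof.* *The discrete Green's function.* Put
$$\beta_m=1+\frac{k_m\lambda}2,\qquad r_m=\frac{1-k_m\lambda/2}{\beta_m},\qquad Z_{ij}=Z_{ji}=\prod_{m=i+1}^jr_m\quad(i\le j).$$
Then $|r_m|<1$ and $\max(1,k_m|\lambda|/2)\le|\beta_m|\le1+k_m|\lambda|/2$. Every $v\in W_k$ satisfies
$$v(t_{m-1})=r_mv(t_m)+k_m\beta_m^{-1}(L_kv)|_{I_m}.$$
Thus $L_k$ maps $W_k$ bijectively onto the piecewise constants, and
$$v(t_i)=\langle L_kv,\gamma_i\rangle,\qquad\gamma_i|_{I_m}:=\begin{cases}Z_{i,m-1}/\beta_m,&m>i,\\0,&m\le i.\end{cases}\tag{18}$$
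Define $G_i\in W_k$ by $L_kG_i=\gamma_i$. Since $k_m/\beta_m^2=(1-r_m^2)/(2\lambda)$, the sum $G_i(t_j)=\langle\gamma_i,\gamma_j\rangle$ telescopes:
$$G_i(t_j)=\frac{Z_{ij}-Z_{iM}Z_{jM}}{2\lambda}.\tag{19}$$
This is a form of the familiar invariance of Gramians under the Cayley transform.

Fix $i$. Put $c_m=|Z_{i,m-1}|$ for $m>i$, $c_m=|Z_{im}|$ for $m\le i$, and $\omega_m=k_m|\lambda|/|\beta_m|^2$. We have $|1-r_m|=k_m|\lambda|/|\beta_m|$ and $|Z_{iM}Z_{mM}|\le|Z_{im}|\le c_m$. So (19) gives
$$|G_i(t_m)-G_i(t_{m-1})|\le c_mk_m/|\beta_m|.\tag{20}$$
Moreover, $1-|r_m|\ge\frac12(1-|r_m|^2)\ge\omega_m\cos\theta$. Telescoping on each side of $i$ yields
$$\sum_mc_m\omega_m\le\frac1{\cos\theta}\sum_mc_m(1-|r_m|)\le\frac2{\cos\theta}.\tag{21}$$

*The error.* Let $\tilde p\in W_k$ be the nodal interpolant of $p$. For $v\in W_k$ we have $\langle y_k,L_kv\rangle=\langle y,Lv\rangle$, and hence
$$\langle L_kp_k,L_kv\rangle=\langle Lp,L_kv\rangle+\lambda\langle y-\Pi y,v-\Pi v\rangle.$$
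Take $v=G_i$ and use $\Pi(p-\tilde p)'=0$ and (18). This gives
$$(p_k-p)(t_i)=\lambda\langle p-\tilde p,\gamma_i\rangle+\lambda\langle y-\Pi y,G_i-\Pi G_i\rangle.\tag{22}$$

Variation of constants shows $|\lambda|\|y\|_\infty+\|y'\|_\infty\le CD$. Since $L(p')=y'-z'$ and $p'(T)=z(T)-y(T)$, it also shows $|\lambda|\|p'\|_\infty+\|p''\|_\infty\le CD$. On $I_m$ we therefore have
$$|y-\Pi y|+k_m^{-1}|p-\tilde p|\le CD\min(k_m,|\lambda|^{-1})\le CD\,k_m/|\beta_m|.\tag{23}$$
Inserting (20) and (23) into (22), we obtain
$$|(p_k-p)(t_i)|\le CD\sum_mc_m\omega_mk_m^2 .$$
The sum is at most $Ck^2$ by (21). It is also at most $4T/|\lambda|$, because $c_m\le1$ and $\omega_mk_m^2\le4k_m/|\lambda|$. Together with (23), this proves (16).

In the situation of (17), formula (18) gives $p_k(t_i)=gG_i(0)-z(1-Z_{iM})/\lambda$. Here $|G_i(0)|\le1/\lambda$ by (19). Since also $|p|\le(|g|+|z|)/\lambda$, the claim follows. ∎

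We pass from single modes to the maximum norm by the usual contour integral technique, compare [Tho06]. No regularity of the control is needed.

**Theorem 9.** *Uniformly in $u\in U_{ad}$,*
$$\|p_{kh}(u)-p_h(u)\|_{L^\infty(I,X)}\le C\begin{cases}h^2+k^2\ell_k&\text{for distributed controls,}\\h^2+k^2&\text{for located controls.}\end{cases}$$

*Proof.* The difference is linear in the data $(f,g,z)=(P_hBu,P_hy_0,P_hy_d)$. In an orthonormal eigenbasis of $A_h$, it decouples into the scalar problems of Lemma 8.

We first split off the data $(0,\hat g,\hat z)$ with $\hat g=(P_h-R_h)y_0$ and $\hat z=(P_h-R_h)y_d(T)$. By (17) and (13), their contribution $\hat e$ satisfies
$$\|\hat e(t)\|_\infty\le C\|A_h\hat e(t)\|\le C(\|\hat g\|+\|\hat z\|)\le Ch^2.$$
The remaining data, again called $(f,g,z)$, have $g=R_hy_0$ and $z(T)=R_hy_d(T)$. Hence
$$\mathbf d:=(f,A_hg,z',A_hz(T))=P_h(Bu,-\Delta y_0,\partial_ty_d,-\Delta y_d(T)).$$

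For located controls, let $D_j$ be the quantity $D$ of the $j$-th mode. The embedding $H^1(I)\hookrightarrow L^\infty(I)$ gives
$$\sum_jD_j^2\le C\big(\|u\|_\infty^2\|g_1\|^2+\|\Delta y_0\|^2+\|y_d\|^2_{H^2(I,L^2(\Omega))}+\|\Delta y_d(T)\|^2\big).$$
The claim follows from (16) and Parseval's identity.

For distributed controls, $\|\mathbf d\|_\infty\le C$ by (13). Fix $t$, and let $\mathcal E_\lambda$ be the linear functional that maps scalar data $(f,\lambda g,z',\lambda z(T))$ to $(p_k-p)(t)$. For a fixed argument it is holomorphic in $\operatorname{Re}\lambda>0$. By (16), its norm is at most $C\min(k^2,|\lambda|^{-1})$ in the sector $|\arg\lambda|\le\theta$.

Cauchy's formula, applied to each eigenvalue of $A_h$, represents the remaining contribution at $(t,x)$ as
$$\frac1{2\pi\mathrm i}\int_{|\arg\lambda|=\theta}\mathcal E_\lambda\big[\big((\lambda-A_h)^{-1}\mathbf d\big)(x)\big]\,d\lambda .$$
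By (14), its modulus is at most $C\int_0^\infty\min(k^2,s^{-1})\frac{ds}{1+s}\le Ck^2\ell_k$. ∎

### 3.3 Relative error estimates in space

The next lemma combines Lemma 7.2 with the classical regularized Green's function argument, see [Sco76].

**Lemma 10.** *For $v\in H^2(\Omega)\cap H^1_0(\Omega)$ and $x\in\Omega$,*
$$|(v-R_hv)(x)|\le Ch^2\ell_h\,\mathcal M_hv(x).$$

*Proof.* Put $\mathcal M=\mathcal M_hv(x)$, $\eta=v-\mathcal I_hv$ and $e=v-R_hv=\eta-R_h\eta$. Interpolation gives $\|\nabla\eta\|_{L^2(\Omega_\rho)}\le Ch\rho^{d/2}\mathcal M$ for all $\rho\ge h$.

Split $\nabla\eta$ into its parts inside and outside $\Omega_{2\rho}$. For the inner part we use the $L^2$ boundedness of $\mathrm{HL}$. On $\Omega_\rho$, the maximal function of the outer part is at most
$$C\sup_{r\ge\rho}r^{-d}\int_{\Omega_{2r}}|\nabla\eta|\le Ch\mathcal M.$$
Thus Lemma 7.2 yields
$$\|\nabla e\|_{L^2(\Omega_\rho)}\le Ch\rho^{d/2}\mathcal M\qquad(\rho\ge h).\tag{24}$$

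Let $\tau$ be an element containing $x$. Let $\delta_x$ be the affine function on $\tau$, extended by zero, with $(\delta_x,\chi)=\chi(x)$ for all affine $\chi$. Then $\|\delta_x\|_\infty\le Ch^{-d}$. Let $F\in H^1_0(\Omega)$ solve $-\Delta F=\delta_x$. Galerkin orthogonality gives
$$e(x)=\eta(x)-(\eta,\delta_x)+(\nabla e,\nabla(F-\mathcal I_hF)).\tag{25}$$
The first two terms are at most $C\|\eta\|_{L^\infty(\tau)}\le Ch^{2-d/2}\|D^2v\|_{L^2(\tau)}\le Ch^2\mathcal M$.

Globally, $\|D^2F\|\le Ch^{-d/2}$. Now let $\xi\in\Omega$ and $r:=|\xi-x|/4\ge h$. On $\Omega\cap\mathcal B_{2r}(\xi)$ the function $F$ is harmonic, and $|\nabla F|\le Cr^{1-d}$ by Lemma 7.3. It follows that
$$\|D^2F\|_{L^2(\Omega\cap\mathcal B_r(\xi))}\le Cr^{-d/2}.$$
If $\mathcal B_{2r}(\xi)\subset\Omega$, this is the interior estimate for harmonic functions. Otherwise, integration from a boundary point gives $|F|\le Cr^{2-d}$ on $\Omega\cap\mathcal B_{2r}(\xi)$, and (6) applies.

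By covering, the $L^2$ norm of $\nabla(F-\mathcal I_hF)$ is at most $Ch\rho^{-d/2}$ on $\Omega_{2\rho}\setminus\Omega_\rho$ for $\rho\ge8h$. On $\Omega_{8h}$ it is at most $Ch^{1-d/2}$. By (24), the set $\Omega_{8h}$ and each of the at most $C\ell_h$ dyadic annuli contribute at most $Ch^2\mathcal M$ to the last term of (25). ∎

**Theorem 11.** *There is a set $N_h\subset\Omega$ with $\operatorname{meas}N_h\le Ch^2\ell_h^2$ such that every $v\in H_0^1(\Omega)$ with $\Delta v\in L^\infty(\Omega)$ satisfies*
$$|v-R_hv|\le\tfrac12|v|+Ch^2\ell_h^2\|\Delta v\|_\infty\qquad\text{in }\Omega\setminus N_h.$$

*Proof.* By Lemmas 6 and 10, there is $C_1\ge1$ such that
$$|v-R_hv|\le C_1h^2\ell_h\Big(\ell_h\|\Delta v\|_\infty+\frac{|v|}{s_1s_2}\Big)\qquad\text{wherever }s_2\ge h.$$
Take $N_h=\{s_1s_2\le2C_1h^2\ell_h\}$. Outside $N_h$ we have $s_2^2\ge s_1s_2>h^2$, so the estimate applies. The measure of $N_h$ is bounded by (7). ∎

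The rest of the spatial error is needed only in $L^2(Q)$. Let $S_hf$ solve $y'+A_hy=P_hf$, $y(0)=0$. Its adjoint in $L^2(Q)$ is given by $q=S_h^*w$, where $-q'+A_hq=P_hw$, $q(T)=0$.

**Lemma 12.** *For $f\in L^2(Q)$ and $u\in U_{ad}$,*
$$\|S_hf\|_I\le C\|f\|_{L^2(I,L^1(\Omega))},\qquad\|y(u)-y_h(u)\|_I\le Ch^2.$$
*Moreover, $p_h(\bar u)=R_h\bar p+S_h^*w$ for some $w$ with $\|w\|_I\le Ch^2$.*

*Proof.* Testing the equation for $q=S_h^*f$ with $A_hq$ gives $\|A_hq\|_I\le\|f\|_I$. By (13), $S_h^*$ is uniformly bounded from $L^2(Q)$ to $L^2(I,L^\infty(\Omega))$. The first estimate follows by duality.

The function $\eta=y_h(u)-P_hy(u)$ solves $\eta'+A_h\eta=A_h(R_h-P_h)y(u)$ with $\eta(0)=0$. Testing with $A_h^{-1}\eta$ gives $\|\eta\|_I\le\|(R_h-P_h)y(u)\|_I$. The second estimate follows from (13) and Lemma 2.

Subtracting the adjoint equations gives the representation of $p_h(\bar u)$ with
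$$w=y_h(\bar u)-\bar y+R_h\partial_t\bar p-\partial_t\bar p.$$
The second estimate, (13) and Lemma 2 show $\|w\|_I\le Ch^2$. ∎

### 3.4 Improved estimates for bang-bang controls

We now prove the main result. The last step is the level set argument of [WW11] and [DeH12]. The additional point is that the optimality conditions are tested only outside the exceptional set of Theorem 11.

**Theorem 13.** *Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polytope, let the controls be distributed or located, and let Assumption 1 hold. Let $0\le\alpha\le1$, let the space grid be as in Section 3.1, and let the time grid be arbitrary with $k<1$. Then every solution $\bar u_{kh}$ of $(\mathbb P_{kh})$ satisfies, with $\delta$ from (3),*
$$\|\bar u-\bar u_{kh}\|_U^2+\|\bar u-\bar u_{kh}\|_{L^1(\Omega_U)}\le C\big(\delta+\nu(C\delta)\big).$$
*If the measure condition (1) holds, the right-hand side is at most $C\delta^\kappa$.*

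*Proof.* Put $e=\bar u_{kh}-\bar u$. Since $p_h(\bar u_{kh})=p_h(\bar u)+S_h^*S_hBe$, Lemma 12 gives
$$\bar p_{kh}-\bar p=\big(p_{kh}(\bar u_{kh})-p_h(\bar u_{kh})\big)+(R_h\bar p-\bar p)+S_h^*(w+S_hBe).\tag{26}$$
Let $N=I\times N_h$ for distributed controls and $N=\emptyset$ for located controls. Then
$$\begin{gathered}\alpha\bar u_{kh}+B^*\bar p_{kh}=B^*\bar p+\xi+B^*S_h^*(w+S_hBe),\\|\xi|\le\tfrac12|B^*\bar p|+C\delta\quad\text{a.e. in }\Omega_U\setminus N.\end{gathered}\tag{27}$$
Here $\xi$ consists of $\alpha\bar u_{kh}$, which is at most $C\alpha$ in modulus, and the images under $B^*$ of the first two terms of (26). The first term is bounded by Theorem 9. For the second we use $\Delta\bar p\in L^\infty(I,X)$, together with Theorem 11 for distributed controls and (13) for located controls.

Split $e=e_1+e_2$ with $e_2=1_Ne$. Since $|e|\le\|b-a\|_\infty$, Theorem 11 and Lemma 12 give
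$$\|e_2\|_{L^1(\Omega_U)}+\|S_hBe_2\|_I+\|w\|_I\le C\delta.\tag{28}$$
By (5), $B^*\bar p\,e_1=|B^*\bar p||e_1|$ almost everywhere. By (12), $(\alpha\bar u_{kh}+B^*\bar p_{kh})e_1\le0$ almost everywhere. Multiplying (27) by $e_1$ and integrating, we find
$$\tfrac12\int_{\Omega_U}|B^*\bar p||e_1|+\|S_hBe_1\|_I^2\le C\delta\|e_1\|_{L^1(\Omega_U)}+\|w+S_hBe_2\|_I\|S_hBe_1\|_I.$$
With (28) and Young's inequality, there is $C_2>0$ such that
$$\int_{\Omega_U}|B^*\bar p||e_1|+\|S_hBe_1\|_I^2\le C_2\delta\|e_1\|_{L^1(\Omega_U)}+C\delta^2.$$

Since $e$ vanishes where $a=b$, every $\epsilon>0$ satisfies
$$\epsilon\|e_1\|_{L^1(\Omega_U)}\le\int_{\Omega_U}|B^*\bar p||e_1|+\epsilon\|b-a\|_\infty\,\nu(\epsilon).$$
Choose $\epsilon=2C_2\delta$, absorb the $L^1$ term, and add (28). We arrive at
$$\delta\|e\|_{L^1(\Omega_U)}+\|S_hBe\|_I^2\le C\delta\big(\delta+\nu(2C_2\delta)\big).\tag{29}$$
The first claim follows, because $\|e\|_U^2\le\|b-a\|_\infty\|e\|_{L^1(\Omega_U)}$. The second follows from Remark 3, since $\delta$ is bounded. ∎

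The following table compares the resulting parameter choices under (1).

| Result | Controls | Parameters | $L^1$ error |
|---|---|---|---|
| [DaH20] | located | $\alpha=h^2=k^{4/(4-\kappa)}$ | $k^{4\kappa/(4-\kappa)}$ |
| Theorem 13 | located | $h=k$, $\ 0\le\alpha\le k^2$ | $k^{2\kappa}$ |
| Theorem 13 | distributed | $h=k$, $\ 0\le\alpha\le k^2$ | $(k\ell_k)^{2\kappa}$ |

**Corollary 14.** *Under the assumptions of Theorem 13 and the measure condition (1), the exact state of the computed control and the discrete adjoint state satisfy*
$$\|\bar y-y(\bar u_{kh})\|_I+\|\bar p-\bar p_{kh}\|_{L^\infty(I,L^2(\Omega))}\le C\delta^{(1+\kappa)/2}.$$

*Proof.* By (29), $\|S_hBe\|_I\le C\delta^{(1+\kappa)/2}$. The state estimate follows from $S_hBe=y_h(\bar u_{kh})-y_h(\bar u)$ and Lemma 12. For the adjoint state, use (26), Theorem 9, (13), Lemma 2, and the uniform boundedness of $S_h^*:L^2(Q)\to L^\infty(I,L^2(\Omega))$. ∎

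## 4 An example

We give, on every convex polytope, a distributed problem for which Theorem 13 yields second order up to logarithms. Let $\psi\in H^1_0(\Omega)$ solve $-\Delta\psi=1$, and put $\zeta(t)=\sin(2\pi t/T)$. With $a=-1$, $b=1$ and $y_0=0$, define
$$\bar p=\zeta\psi,\qquad\bar u=-\operatorname{sign}\zeta,\qquad\bar y=y(\bar u),\qquad y_d=\bar y+\zeta'\psi-\zeta .$$
The adjoint equation and (5) hold, so $\bar u$ is optimal. The derivative
$$\partial_t\bar y(t)=-e^{t\Delta}1+2\cdot1_{\{t>T/2\}}\,e^{(t-T/2)\Delta}1$$
is bounded, and so is $\Delta\bar y(T)=\partial_t\bar y(T)-1$. Since $\zeta(T)=0$, Assumption 1 is satisfied.

For $x\in\Omega$, number the facets as in Section 2.3. The ball with centre $x+\frac12(s_2-s_1)\nabla l_1$ and radius $\frac12(s_1+s_2)$ lies in $\Omega$. Comparison with the solution of $-\Delta v=1$ on this ball, with zero boundary values, gives $\psi(x)\ge s_1s_2/(2d)$.

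The zeros of $\zeta$ are simple, so integrating (7) in time shows $\nu(\epsilon)\le C\epsilon\,\ell_\epsilon^2$. For any time grid with $k\le h$ and any $0\le\alpha\le h^2$, Theorem 13 therefore gives
$$\|\bar u-\bar u_{kh}\|_{L^1(Q)}\le Ch^2\ell_h^4 .$$

Now let $d=2$ and suppose that $\Omega$ has a corner of angle $\omega>\pi/2$. In polar coordinates at this corner,
$$\psi=c\,r^{\pi/\omega}\sin(\pi\vartheta/\omega)+O(r^2)\qquad\text{with }c>0.$$
Every function in $V_h$ is affine on an initial segment of the bisector whose length is comparable to $h$. Hence
$$\|\bar p-\bar p_{kh}\|_{L^\infty(Q)}\ge c'h^{\pi/\omega}$$
for some $c'>0$ and all small $h$. The exponent $\pi/\omega$ is $3/2$ on a regular hexagon and tends to $1$ as $\omega\to\pi$. In this example the control therefore converges in $L^1$ at a strictly higher order than the adjoint state does in the maximum norm.
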